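\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\Prob}{\mathrm{Prob}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ex}{\mathrm{ex}}
\newcommand{\bz}{\mathbf z}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cX}{\mathcal X}

\title{Minimax Rates for Minimum Error Entropy Learning:\\ Entropy Supplies Its Own Margin Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
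We determine how fast the minimum error entropy can be approached when the shape of the noise depends on the input. The entropy is Shannon's or R\'enyi's of order in $(1,2]$, and the minimum is over all measurable predictors. For conditional densities that are $\beta$-H\"older in a $d$-dimensional input and satisfy Lipschitz and moment conditions in the output, the minimax excess entropy from $m$ observations has order $m^{-2\beta/(2\beta+d)}+m^{-1/2}$ for regular designs and $m^{-2\beta/(3\beta+d)}+m^{-1/2}$ for arbitrary designs. Both rates are attained by minimizing a Parzen entropy with scaling parameter of order $m^{-1/4}$. On the same classes, the excess risk for correntropy and similar nonconvex losses is at least of order $m^{-\beta/(2\beta+d)}$. The gain comes from an exchange inequality: strict concavity of the entropy forces a margin condition at every minimizer. The inequality also shows that minimizers exist and are determined by their error densities.
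\end{abstract}

\section{Introduction}

The minimum error entropy (MEE) principle of information theoretic learning \cite{EP,Principe} judges a predictor $f$ of a response $Y$ from an input $X$ by how concentrated the error $Y-f(X)$ is. If this error has density $p_f$, one minimizes Shannon's or R\'enyi's entropy,
$$H_1(f)=-\int p_f\log p_f,\qquad H_\alpha(f)=\frac1{1-\alpha}\log\int p_f^\alpha .$$
The infimum $H_\alpha^*$ over all measurable $f$ is the Bayes risk of the principle. We ask how quickly it can be approached from data.

The learning theory of MEE began with Hu, Fan, Wu and Zhou \cite{HFWZ}. They showed that with a large Parzen scaling parameter $h$ the criterion is close to the variance of the error, so that the algorithm learns the regression function. Later work, such as \cite{HFWZ2,GHW}, develops this regime. The main obstacle identified in \cite{HFWZ} is that the regression function need not minimize the criterion, and that paper closes by asking what happens when $h\to0$ and when $\alpha\neq2$. For $\alpha=2$ and $h\to0$, Fan, Hu, Wu and Zhou \cite{FHWZ} bounded the excess entropy by $O(m^{-1/6})$ when the conditional densities have a bounded derivative. They assume that a minimizer exists and belongs to a given hypothesis space of small capacity. Kengne and Wade \cite{KW} obtain rates for a Shannon criterion when the noise is independent of the input and has a known density.

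For noise that depends on the input, the target is hard to describe. It need not be unique up to constants \cite{CP}, and its value at one input depends on the conditional laws at all the others. The criterion is also nonconvex. By analogy with classification one would expect the slow rate $m^{-\beta/(2\beta+d)}$, unless a margin condition \cite{MT,AT} is assumed in order to make near ties between distant predictions rare.

We show that for the error entropy such a condition holds automatically, and we deduce the exact minimax rates. For regular designs the slow rate is squared, down to a floor of $m^{-1/2}$ that cannot be removed. Nothing is assumed about the minimizer. To our knowledge, no minimax rate for the excess over $H_\alpha^*$ was previously known in this setting.

Let $\cX$ be a separable metric space and let $\rho$ be the law of $(X,Y)$ on $\cX\times\RR$, with marginal $\rho_X$ and conditional densities $p(\cdot|x)$. Then $p_f(e)=\int p(e+f(x)|x)\,d\rho_X(x)$. The sample $\bz=\{(x_i,y_i)\}_{i=1}^m$ consists of independent draws from $\rho$. We write $K_h$ for the centered Gaussian density of variance $h^2$.

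\begin{definition}
For a finite set $\cH$ of measurable functions and $h>0$, the MEE algorithm of order $\alpha$ returns a function $f_\bz\in\cH$ that minimizes the entropy of order $\alpha$ of the Parzen estimate
\begin{equation}\label{alg}
\widehat p_f(e)=\frac1m\sum_{i=1}^mK_h\big(e-y_i+f(x_i)\big).
\end{equation}
\end{definition}

For $\alpha=2$ this is the algorithm of \cite{HFWZ} with the Gaussian window and scaling parameter $\sqrt2h$. For $\alpha=1$ it uses the integral form of the entropy estimate, as in \cite{WTP}.

\section{Main Results on Minimax Rates and Minimizers}

Fix $\alpha\in[1,2]$, $q>2$ and $L\ge1$. We assume that every $p(\cdot|x)$ is absolutely continuous, with derivative $p'$ in $y$ satisfying
\begin{equation}\label{A}
|p'(y|x)|\le L\,p(y|x)^{2-\alpha}\ \text{ for a.e. }y,\qquad
\int(1+|y|)^q\big(p(y|x)+|p'(y|x)|\big)\,dy\le L .
\end{equation}
The first condition says that $p$ is Lipschitz when $\alpha=2$, and that $\log p$ is Lipschitz when $\alpha=1$. For suitable $q$ and $L$, assumption (\ref{A}) covers Laplace and logistic densities, Student densities with more than two degrees of freedom and, if $\alpha>1$, Gaussian densities. It also covers mixtures of these whose weights, locations and scales depend on $x$, provided the locations, scales and inverse scales are bounded.

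Positive constants $c,C$ may change from line to line. Unless stated otherwise they depend only on $\alpha,q,L$, and on the parameters $R,\beta,d$ where these occur. Norms of predictors are taken with respect to $\rho_X$, and norms of densities with respect to Lebesgue measure. All theorems are proved in Section \ref{proofs}.

\begin{definition}
Let $\cX=[0,1]^d$ and $\beta>0$. The class $\cP$ consists of all $\rho$ satisfying (\ref{A}) such that $x\mapsto\E[g(Y)|X=x]$ has $C^\beta$ H\"older norm at most $L$ for every Borel $g:\RR\to[-1,1]$. The subclass $\cP_{\rm reg}$ consists of those for which $\rho_X$ has a density with values in $[1/L,L]$.
\end{definition}

\begin{theorem}\label{minimax}
There is $L_0=L_0(\alpha,q,\beta,d)$ such that for $L\ge L_0$ and $m\ge2$,
\begin{align}
\inf_{\widehat f}\sup_{\rho\in\cP_{\rm reg}}\E\big[H_\alpha(\widehat f)-H_\alpha^*\big]&\asymp m^{-\frac{2\beta}{2\beta+d}}+m^{-\frac12},\label{rate1}\\
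\inf_{\widehat f}\sup_{\rho\in\cP}\E\big[H_\alpha(\widehat f)-H_\alpha^*\big]&\asymp m^{-\frac{2\beta}{3\beta+d}}+m^{-\frac12}.\label{rate2}
\end{align}
The infima are over all, possibly randomized, learning algorithms. The upper bounds hold for every $L\ge1$. They are attained by the MEE algorithm with $h\asymp m^{-1/4}$, run on one half of the sample with a hypothesis space built from the other half.
\end{theorem}

For $\beta\le d/2$, (\ref{rate1}) is the rate of least squares regression. A fixed robust loss behaves differently.

\begin{theorem}\label{slow}
Let $\ell$ be even, Lipschitz, nonconstant and nondecreasing on $[0,\infty)$, with $\ell(e)=o(|e|)$ as $|e|\to\infty$. If $L$ is large enough, depending on $\ell,\alpha,q,\beta,d$, then for some $c>0$ and all $m$,
$$\inf_{\widehat f}\sup_{\rho\in\cP_{\rm reg}}\Big\{\E\,\ell(Y-\widehat f(X))-\inf_f\E\,\ell(Y-f(X))\Big\}\ge c\,m^{-\frac{\beta}{2\beta+d}} .$$
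\end{theorem}

This applies to the correntropy loss $1-\exp(-e^2)$ \cite{FHSYS} and to the Student loss $\log(1+e^2)$. For all $\beta$ and $d$, the rate in Theorem \ref{slow} is polynomially slower than both (\ref{rate1}) and (\ref{rate2}).

To explain the difference we remove the logarithm from R\'enyi's entropy. Put $\phi(t)=t\log t$ if $\alpha=1$, and $\phi(t)=(t^\alpha-t)/(\alpha(\alpha-1))$ if $\alpha>1$. In both cases $\phi''(t)=t^{\alpha-2}$. Define
$$S(u)=-\int\phi(u),\qquad\cE(f)=S(p_f),\qquad\cE^*=\inf_f\cE(f),\qquad\ex(f)=\cE(f)-\cE^*.$$
Then $\cE=H_1$ for $\alpha=1$, and $\cE=(1-\exp\{(1-\alpha)H_\alpha\})/(\alpha(\alpha-1))$ otherwise. Let $\cF_R$ be the set of all measurable $f:\cX\to[-R,R]$. Assumption (\ref{A}) gives $p_f\le L$, so $H_\alpha\ge-\log L$. On $\cF_R$ the errors have bounded variance, so $H_\alpha\le H_1\le C$. Hence
\begin{equation}\label{compare}
\ex(f)\le L\big(H_\alpha(f)-H_\alpha^*\big)\ \text{ for all }f,\qquad H_\alpha(f)-H_\alpha^*\le C\,\ex(f)\ \text{ for }f\in\cF_R .
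\end{equation}
Each predictor $f$ defines a loss, a conditional risk and a risk:
$$\ell_f=-\phi'(p_f),\qquad\Phi_f(x,t)=\E[\ell_f(Y-t)|X=x],\qquad\cR_f(g)=\int\Phi_f(x,g(x))\,d\rho_X .$$
Up to an additive constant, $\ell_f$ equals $-\log p_f$ for $\alpha=1$ and $-p_f$ for $\alpha=2$. The next three theorems hold on a general input space and need no smoothness in $x$.

\begin{theorem}\label{structure}
Assume (\ref{A}). There is $R_0=R_0(\alpha,L)$ with the following properties.

(a) The infimum $\cE^*$ is attained. Every minimizer agrees almost everywhere with a function in $\cF_{R_0}$ plus a constant. Two minimizers with the same error density agree almost everywhere.

(b) If $f^*\in\cF_R$ is a minimizer and $c_R=3/\big(64L(R+2\sqrt L)^3\big)$, then
\begin{equation}\label{margin}
\cR_{f^*}(g)-\cR_{f^*}(f^*)\ge c_R\|g-f^*\|_1^2\qquad\forall g\in\cF_R .
\end{equation}
In particular, for all $r,\eta>0$,
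\begin{equation}\label{tsy}
\rho_X\Big\{x:\ \inf_{|t|\le R,\ |t-f^*(x)|\ge r}\Phi_{f^*}(x,t)\le\Phi_{f^*}(x,f^*(x))+\eta\Big\}\le\frac{\eta}{c_Rr^2}.
\end{equation}
\end{theorem}

Inequality (\ref{tsy}) is a margin condition with exponent one. It leads to an oracle inequality that is faster than the usual $\sqrt{\log N/m}$.

\begin{theorem}\label{oracle}
Assume (\ref{A}). Let $\cH\subset\cF_R$ have at most $N$ elements, where $N\ge2$, and let $0<h\le1$. Then
\begin{equation}\label{orbd}
\E\,\ex(f_\bz)\le3\min_{f\in\cH}\ex(f)+C\Big(h^2+\frac{\log N}{mh}+(mh)^{-2/3}\Big).
\end{equation}
The same bound holds for $\E|S(\widehat p_{f_\bz})-\cE^*|$.
\end{theorem}

If $\log N\le m$, the choice $h=\max\{m^{-1/4},(\log N/m)^{1/3}\}$ gives a remainder of order $(\log N/m)^{2/3}+m^{-1/2}$. Neither term can be improved (Remark \ref{sharp}).

Finally, we reduce MEE learning to ordinary regression. A \emph{regression method} is a measurable, possibly randomized, rule that turns $m$ pairs from $\cX\times[-1,1]$ into a function $\cX\to[-1,1]$. For Borel $g:\RR\to[-1,1]$, let $\widehat g$ be its output on $\{(x_i,g(y_i))\}_{i=1}^m$, and let $\bar g(x)=\E[g(Y)|X=x]$.

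\begin{definition}
The method has accuracy $\lambda$ for $\rho$ if at least one of the following holds:
\begin{align}
&\text{for every }g,\quad\E|\widehat g(x)-\bar g(x)|^4\le\lambda^4\ \text{ for $\rho_X$-almost every }x;\label{acc1}\\
&\text{for every }g,\quad\E\int\big(|\widehat g-\bar g|-\lambda\big)_+\,d\rho_X\le\lambda^2 .\label{acc2}
\end{align}
\end{definition}

Let $\cL$ be the set of $L$-Lipschitz functions on $\RR$ that vanish at $0$. Lemma \ref{cells} below provides a subset $\cL_m$ of size at most $\exp(Cm^{1/4})$ that approximates every member of $\cL$ pointwise to within $m^{-1/4}(1+|e|)^{q/2}$. For $\ell\in\cL_m$ and each $t$, apply the regression method to $g_t(y)=-\ell'(y-t)/L$, using a Borel version of $\ell'$ bounded by $L$. Define
\begin{equation}\label{space}
f_\ell(x)=\text{the least minimizer over }s\in[-R_0,R_0]\text{ of }\int_0^s\widehat g_t(x)\,dt,\qquad\cH=\{f_\ell:\ell\in\cL_m\}.
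\end{equation}

\begin{theorem}\label{reduction}
Assume (\ref{A}) and let the regression method have accuracy $\lambda$. Build $\cH$ by (\ref{space}) from one sample of size $m$, and run the MEE algorithm with $h=m^{-1/4}$ on an independent sample of size $m$. Then
$$\E\big[H_\alpha(f_\bz)-H_\alpha^*\big]+\E\big|S(\widehat p_{f_\bz})-\cE^*\big|\le C\big(\lambda^2+m^{-1/2}\big).$$
\end{theorem}

Thus the regression error enters squared. The construction does not use $\lambda$. Taking the union of the spaces (\ref{space}) for up to $m$ methods increases $\log N$ by at most $\log m$, so the bound then holds with the best of their accuracies.

\begin{remark}
For the Gaussian window and a fixed scaling parameter $h$, the information error of \cite{HFWZ} is an increasing affine function of $\cE$, computed with $\alpha=2$ for the output $Y+hZ/\sqrt2$, where $Z$ is an independent standard normal variable. This output satisfies (\ref{A}), with $L$ depending on $h$, whenever $\sup_x\E[|Y|^q|X=x]<\infty$. After such noise is added to the data, Theorems \ref{structure}--\ref{reduction} therefore apply to the information error, even if $Y$ has no density.
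\end{remark}

\section{Technical Difficulties and Key Ideas}

There are three difficulties. The excess entropy is not a distance from a single target, the set of minimizers may be large, and near-minimizers may be unbounded. We treat them in this order, after recording the convexity facts on which all three arguments rest.

\subsection{Linearization of the entropy}

\begin{lemma}\label{mix}
Let $u$ be a mixture of translates of the densities $p(\cdot|x)$, such as $p_f$ or $p_f*K_h$. Then $u\le L$, $\|u'\|_1\le L$, $|u'|\le L^2$, and $\phi'(u)$ is $L$-Lipschitz.
\end{lemma}

\begin{proof}
Each $p(\cdot|x)$ has $\|p'\|_1\le L$, hence $p\le L$. Both bounds pass to mixtures. Since $t^{2-\alpha}$ is concave, Jensen's inequality gives $|u'|\le Lu^{2-\alpha}\le L^2$. For $\epsilon>0$ the derivative $(u+\epsilon)^{\alpha-2}u'$ of $\phi'(u+\epsilon)$ is therefore bounded by $L$. Let $\epsilon\to0$.
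\end{proof}

For probability densities $u,v$, consider the Bregman divergence
$$D(u,v)=\int\big[\phi(u)-\phi(v)-\phi'(v)(u-v)\big]=\int_\RR\int_{v(e)}^{u(e)}(u(e)-s)s^{\alpha-2}\,ds\,de .$$
We have $s^{\alpha-2}\le1+1/s$ for all $s>0$, and $s^{\alpha-2}\ge1/L$ for $s\le L$. The Kullback--Leibler divergence satisfies $\KL(u,v)\le\int(u-v)^2/v$. Therefore
\begin{align}
&D(u,v)\le\tfrac12\|u-v\|_2^2+\KL(u,v),\label{Dup}\\
&\frac1{2L}\|u-v\|_2^2\le D(u,v)\le2L\int\frac{(u-v)^2}{v}\qquad\text{if }u,v\le L.\label{Dtwo}
\end{align}
For bounded densities, integrating the definition gives
\begin{align}
&S(u)+D(u,v)=S(v)-\int\phi'(v)(u-v),\label{tan}\\
&S(u_+)+S(u_-)=2S(v)-D(u_+,v)-D(u_-,v)\qquad\text{if }v=\tfrac12(u_++u_-).\label{mid}
\end{align}
Identity (\ref{tan}) holds whenever its right side is finite. Identity (\ref{mid}) always holds, possibly with both sides equal to $+\infty$. For error densities, (\ref{tan}) reads
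\begin{equation}\label{lin}
\cE(g)+D(p_g,p_f)=\cE(f)+\cR_f(g)-\cR_f(f).
\end{equation}
All its terms are finite when $f$ and $g$ are bounded. We shall often use the bound $\Prob\{|Y|>T\,|X=x\}\le L/T^2$, which follows from (\ref{A}).

\subsection{The exchange inequality}

Suppose that many inputs have a distant prediction that is nearly as good as $f(x)$ for the loss $\ell_f$. Moving all of them in the same direction costs little in $\cR_f$. But it changes the error density, and by (\ref{lin}) this lowers the entropy at second order. So $f$ cannot be a minimizer. This reasoning is akin to the stability argument for the Coulomb gap in disordered systems \cite{ES}.

\begin{lemma}\label{exchange}
For all $f,g\in\cF_R$,
\begin{equation}\label{key}
c_R\|g-f\|_1^2\le\cR_f(g)-\cR_f(f)+2\,\ex(f).
\end{equation}
\end{lemma}

\begin{proof}
Put $g_+=\max\{f,g\}$ and $g_-=\min\{f,g\}$. At every input these take the two values of $f$ and $g$, so $\cR_f(g_+)+\cR_f(g_-)=\cR_f(f)+\cR_f(g)$. Add (\ref{lin}) for $g_+$ and for $g_-$, and use $\cE(g_\pm)\ge\cE^*$ and (\ref{Dtwo}). This gives
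$$\cR_f(g)-\cR_f(f)+2\,\ex(f)\ge D(p_{g_+},p_f)+D(p_{g_-},p_f)\ge\frac1{4L}\|p_{g_+}-p_{g_-}\|_2^2 .$$
Let $T=R+2\sqrt L$. Let $\zeta$ be the continuous odd function with $\zeta'=1$ for $|e|<T$, $\zeta'=-1$ for $T<|e|<2T$, and $\zeta=0$ for $|e|\ge2T$. Then $\|\zeta\|_2^2=4T^3/3$. For $|t|\le R$ we have $\Prob\{|Y-t|>T\,|X=x\}\le1/4$, so $\E[\zeta'(Y-t)|X=x]\ge1/2$. Hence
$$\int\zeta\,(p_{g_-}-p_{g_+})=\int_\cX\int_{g_-(x)}^{g_+(x)}\E[\zeta'(Y-t)|X=x]\,dt\,d\rho_X\ge\frac12\|g-f\|_1 .$$
The Cauchy--Schwarz inequality completes the proof.
\end{proof}

\subsection{Capacity of the set of near-minimizers}

The exchange inequality implies that a near-minimizer $f$ is almost determined by $\ell_f$, which is a function of one real variable. The set of near-minimizers is therefore small on any input space. To quantify this we partition the class of losses.

\begin{lemma}\label{cells}
For $0<\epsilon\le1$, the set $\cL$ has a partition into at most $\exp(C/\epsilon)$ sets, called $\epsilon$-cells, such that the difference $\delta$ of two members of one cell satisfies
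\begin{equation}\label{cell1}
|\delta(e)|\le\epsilon(1+|e|)^{q/2},\qquad\Big|\int_0^e\delta\Big|\le\epsilon^2(1+|e|)^q\qquad\forall e\in\RR .
\end{equation}
For all $x$ and $|t|\le R$, these two bounds imply respectively
\begin{equation}\label{cell2}
\big|\E[\delta'(Y-t)|X=x]\big|\le C\epsilon,\qquad\big|\E[\delta(Y-t)|X=x]\big|\le C\epsilon^2 .
\end{equation}
\end{lemma}

\begin{proof}
For $s=1,2$, a bounded set of functions on $[-1,1]$ with uniformly Lipschitz derivatives of order $s-1$ has metric entropy $O(\eta^{-1/s})$ in the uniform norm \cite{KT}. So for each $\eta>0$ we can split $\cL$ into at most $\exp(C/\eta)$ sets within which, on $[-1,1]$, the functions differ by at most $\eta$ and their primitives from $0$ by at most $\eta^2$.

For each $j\ge0$, apply this to $2^{-j}\ell(2^j\,\cdot)\in\cL$ with $\eta_j=\epsilon2^{(j-1)q/2-j}$, and take the common refinement. Since $q>2$, we have $\sum_j1/\eta_j\le C/\epsilon$, which bounds the number of cells. Given $e$, take the least $j\ge0$ with $|e|\le2^j$. Then $2^{j-1}\le1+|e|$, and the two quantities in (\ref{cell1}) are at most $2^j\eta_j$ and $(2^j\eta_j)^2$. This proves (\ref{cell1}). For (\ref{cell2}), integrate by parts once against $p(\cdot|x)$ and use (\ref{A}).
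\end{proof}

We assign any $L$-Lipschitz function $\ell$ to the cell of $\ell-\ell(0)$.

\begin{lemma}\label{stable}
If $f,g\in\cF_R$ and $\ell_f,\ell_g$ lie in the same $\epsilon$-cell, then
$$\|f-g\|_2^2\le C\Big(\epsilon^{4/3}+\sqrt{\ex(f)+\ex(g)}\Big).$$
\end{lemma}

\begin{proof}
Let $\tau=\epsilon^{2/3}$, $A=\{|f-g|>\tau\}$ and $a=\int_A|f-g|\,d\rho_X$. Apply (\ref{key}) to $f$ and the function that equals $g$ on $A$ and $f$ elsewhere. Add the same inequality with $f$ and $g$ interchanged. We obtain
$$2c_Ra^2\le2\,\ex(f)+2\,\ex(g)+\int_A\big[(\Phi_f-\Phi_g)(x,g(x))-(\Phi_f-\Phi_g)(x,f(x))\big]d\rho_X .$$
Additive constants in the losses cancel in the integrand. By (\ref{cell2}) the integral is at most $C\epsilon^2\rho_X(A)\le C\epsilon^2a/\tau$. Hence $a\le C\sqrt{\ex(f)+\ex(g)}+C\epsilon^2/\tau$. Finally, $\|f-g\|_2^2\le\tau^2+2Ra$.
\end{proof}

\subsection{Reduction to bounded predictors}

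\begin{lemma}\label{local}
There are $R_0,\eta_0>0$, depending only on $\alpha$ and $L$, with the following property. If $f$ is measurable and $\ex(f)\le\eta_0$, then there is a measurable $g$ with $\sup g-\inf g\le2R_0$ and $\cE(g)\le\cE(f)$. The last inequality is strict unless $g=f$ almost everywhere.
\end{lemma}

\begin{proof}
The constants below depend only on $\alpha$ and $L$, and not on $\eta_0$ once it is small.

\emph{Step 1: construction of $g$.} For small $\eta_0$ we have $-\log\|p_f\|_\infty\le H_\alpha(f)\le H_\alpha(0)+1\le C$. Since $p_f$ is $L^2$-Lipschitz, there is a constant $c_1\in(0,1)$ such that $p_f\ge c_1$ on some interval $I$ of length $c_1$. We claim that there are a constant $\kappa\in(0,1)$ and a finite set $F\subset\RR$ such that, for every $x$, some $t\in F$ satisfies
\begin{equation}\label{good}
\E[\phi'(p_f(Y-t))|X=x]\ge\phi'(\kappa).
\end{equation}
If $\alpha=1$, take any $t\in-I$. By Lemma \ref{mix} the left side is at least $\phi'(c_1)-L^2$. If $\alpha>1$, cover $[-2\sqrt L,2\sqrt L]$ by $k\le C$ translates $I+t$. One of them has conditional probability at least $3/(4k)$, and for it the left side is at least $\phi'(0)+\frac3{4k}(\phi'(c_1)-\phi'(0))$. The claim follows in both cases.

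Put $g(x)=f(x)$ if $t=f(x)$ satisfies (\ref{good}). Otherwise let $g(x)$ be the least $t\in F$ that does. Then $\cR_f(g)\le\cR_f(f)$, strictly unless $g=f$ almost everywhere. Both risks are finite, because $\cE(f)<\infty$ and $\ell_f$ is bounded below. So (\ref{lin}) gives the assertions about $\cE(g)$, and together with (\ref{Dtwo}) it gives $\|p_g-p_f\|_2^2\le2L\eta_0$.

\emph{Step 2: every value of $g$ has mass near it.} Choose $T\ge1$ so that
$$\big(\phi'(L)-\phi'(\kappa/2)\big)L/T^2<\phi'(\kappa)-\phi'(\kappa/2).$$
If $t$ is a value of $g$, then (\ref{good}) forces $p_f\ge\kappa/2$ somewhere in $[-T-t,T-t]$. Hence $p_f$ gives this interval mass at least $3w$, for a constant $w>0$. For small $\eta_0$, $p_g$ gives it mass at least $2w$, that is, $\Prob\{|Y-g(X)+t|\le T\}\ge2w$. With $T_1=T+\sqrt{L/w}$ we conclude that
\begin{equation}\label{mass}
\Prob\{|g(X)-t|\le T_1\}\ge w .
\end{equation}
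This extends to all $t$ in the closure $M$ of the range of $g$. So $M$ contains at most $1/w$ points at mutual distances greater than $2T_1$. To bound its diameter it remains to bound its gaps.

\emph{Step 3: there are no long gaps.} Let $t_1<t_2$ be points of $M$ with no point of $M$ between them, and suppose that $\Gamma=t_2-t_1>T_1$. Write $p_g=u+v$, where $u$ and $v$ are the contributions of $\{g\le t_1\}$ and $\{g\ge t_2\}$. Subtracting $s$ from $g$ on the second set gives a predictor with $\cE=S(u)+S(v)-J(s)$, where
$$J(s)=\int_\RR\int_0^{u(e)}\int_0^{v(e-s)}(a+b)^{\alpha-2}\,db\,da\,de .$$
For $a,b\le L$ the integrand lies between $1/(2L)$ and $L/\sqrt{ab}$. Thus
$$\frac1{2L}\int u(e)v(e-s)\,de\le J(s)\le4L\int\sqrt{u(e)v(e-s)}\,de .$$
The mass of $u$ to the left of $-(t_1+t_2)/2$ and the mass of $v$ to its right are each at most $4L/\Gamma^2$. The Cauchy--Schwarz inequality on the two half-lines gives $J(0)\le C/\Gamma$.

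By (\ref{mass}), $g(X)$ lies in each of $[t_1-T_1,t_1]$ and $[t_2,t_2+T_1]$ with probability at least $w$. Hence the function $s\mapsto\int u(e)v(e-s)\,de$ has integral at least $(3w/4)^2$ over $[\Gamma-4\sqrt L,\Gamma+2T_1+4\sqrt L]$. So $J(s)\ge c_2$ for some $s$, with a constant $c_2>0$. But $J(s)-J(0)\le\ex(g)\le\eta_0$. If $\eta_0\le c_2/2$, this yields $\Gamma\le2C/c_2$.
\end{proof}

\section{Sample Error Estimates}

Write $P_m$ for the empirical mean and $P$ for the expectation under $\rho$. We use symmetrization and the inequalities of Hoeffding, Bernstein, McDiarmid and Efron--Stein in their standard forms \cite{BLM}. In the next two lemmas, $\cH$, $N$ and $h$ are as in Theorem \ref{oracle}.

Let $\bar p_f=p_f*K_h$, which is the mean of $\widehat p_f$. Let $\psi_f$ be $-K_h*\phi'(\bar p_f)$ minus its value at $0$. By Lemma \ref{mix}, $\psi_f\in\cL$. Identity (\ref{tan}) gives the error decomposition
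\begin{equation}\label{dec}
S(\widehat p_f)=S(\bar p_f)+V(f)-D(\widehat p_f,\bar p_f),\qquad V(f)=(P_m-P)\,\psi_f(y-f(x)).
\end{equation}
We first bound the smoothing bias and the last term. The proof represents Gaussian smoothing by dithered rounding \cite{GS}, and then bounds an exponential moment of the multinomial divergence. For finite alphabets, bounds of this type appear in \cite{Agrawal}.

\begin{lemma}\label{parzen}
For $f\in\cF_R$ we have $0\le S(\bar p_f)-\cE(f)\le L^2h^2/2$. Moreover,
$$\E\max_{f\in\cH}D(\widehat p_f,\bar p_f)\le C\Big(\frac{\log N}{mh}+(mh)^{-2/3}\Big).$$
\end{lemma}

\begin{proof}
The bias is nonnegative because $S$ is concave and translation invariant. By (\ref{tan}) it is at most $\E\,\Theta(hZ)-\Theta(0)$, where $Z$ is standard normal and $\Theta(t)=\int\ell_f(e+t)p_f(e)\,de$. The derivative $\Theta'(t)=\int\ell_f'(e)p_f(e-t)\,de$ is $L^2$-Lipschitz by Lemma \ref{mix}. Taylor's formula proves the first claim.

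For the second we use (\ref{Dup}). The variable $\|\widehat p_f-\bar p_f\|_2$ has mean at most $\|K_h\|_2/\sqrt m$, and replacing one observation changes it by at most $2\|K_h\|_2/m$. McDiarmid's inequality and a union bound give $\E\max_f\|\widehat p_f-\bar p_f\|_2^2\le C\log N/(mh)$.

It remains to treat $\KL(\widehat p_f,\bar p_f)$. Let $(n_j)$ be the counts of $m$ independent draws from a discrete law $(\pi_j)$, and let $\mu_j=m\pi_j$. The divergence of the empirical law from $(\pi_j)$ equals $\frac1m\sum_jk_j$, where $k_j=n_j\log(n_j/\mu_j)-n_j+\mu_j$. Put $k_j^+=k_j\mathbf 1\{n_j\ge\mu_j\}$ and $k_j^-=k_j-k_j^+$. Chernoff's bound gives $\Prob\{k_j^\pm>t\}\le\exp(-t)$. Also $\Prob\{k_j^+>0\}\le\mu_j$ and $k_j^-\le\mu_j$. In particular $\Prob\{k_j^+>t\}\le\mu_j^{1/3}\exp(-2t/3)$ and $\E\exp(k_j^-/2)\le\min\{2,\exp(\mu_j/2)\}$. It follows that $\E\exp(k_j^\pm/2)\le1+3\mu_j^{1/3}$.

Multinomial counts are negatively associated \cite{JP}. So for nonnegative functions of distinct counts that are all nondecreasing, or all nonincreasing, the expectation of the product is at most the product of the expectations. Separating the $k_j^+$ from the $k_j^-$ by the Cauchy--Schwarz inequality, we get
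\begin{equation}\label{multi}
\log\E\exp\Big(\frac14\sum_jk_j\Big)\le3m^{1/3}\sum_j\pi_j^{1/3}.
\end{equation}

Now let $(\pi_j)$ be the law of $Y-f(X)$ rounded to the nearest point of the lattice $b(\mathbb Z+\theta)$. Let $Q_f(b,\theta)$ be the divergence of the empirical law of the rounded errors from $(\pi_j)$. If $d_j$ is the distance of the $j$th rounding interval from $0$, H\"older's inequality and $q>2$ give
$$\sum_j\pi_j^{1/3}\le\Big(\sum_j\pi_j(1+d_j)^q\Big)^{1/3}\Big(\sum_j(1+d_j)^{-q/2}\Big)^{2/3}\le C(1+b^{-2/3}).$$
So (\ref{multi}) implies $\E\max_fQ_f(b,\theta)\le4\log N/m+Cm^{-2/3}(1+b^{-2/3})$.

If $\theta$ is uniform on $[0,1]$, rounding displaces any fixed point by a uniform variable on $[-b/2,b/2]$. If in addition $b=2hW$, where $W^2$ is an independent chi-squared variable with three degrees of freedom, the displacement has density $K_h$. Hence $\widehat p_f$ and $\bar p_f$ are the averages over $(b,\theta)$ of the two rounded laws. Joint convexity gives $\KL(\widehat p_f,\bar p_f)\le\E_{b,\theta}Q_f(b,\theta)$. Since $\E W^{-2/3}<\infty$ and $h\le1$, the lemma follows.
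\end{proof}

For the linear term we cannot localize around one target, because there may be many minimizers. Instead we chain along their error densities.

\begin{lemma}\label{chain}
If $\log N\le m$ and $r_0=m^{-1/2}+(\log N/m)^{2/3}$, then
$$\E\max_{f\in\cH}\Big(|V(f)|-\frac12\ex(f)\Big)_+\le Cr_0 .$$
\end{lemma}

\begin{proof}
Consider at most $M$ pairs $(f,g)$ in $\cF_R$, where $M\ge2$, each with $\|f-g\|_2\le s$ and $|\psi_f-\psi_g|(e)\le s(1+|e|)^{q/2}$. Write
$$\psi_f(y-f)-\psi_g(y-g)=(\psi_f-\psi_g)(y-f)+\big[\psi_g(y-f)-\psi_g(y-g)\big].$$
The first term is bounded by $Cs(1+|y|)^{q/2}$, which has $L^2$ norm at most $Cs$. We treat it by symmetrization and Hoeffding's inequality. The second is bounded by $2LR$ and has $L^2$ norm at most $Ls$. We treat it by Bernstein's inequality. The result is
\begin{equation}\label{step}
\E\max_{(f,g)}|V(f)-V(g)|\le C\Big(s\sqrt{\frac{\log M}m}+\frac{\log M}m\Big).
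\end{equation}

For $r\ge r_0$ let $\cH_r=\{f\in\cH:\ex(f)\le r\}$ and $U_r=\max_{\cH_r}|V|$, with $U_r=0$ if $\cH_r$ is empty. Let $J\ge0$ be the least integer with $2^{-4J/3}\le\sqrt r$. Then $2^J\le2m^{3/16}$. For $0\le k\le J$, classify $f\in\cH_r$ by the $2^{-k}$-cells of $\ell_f$ and of $\psi_f$. There are at most $\exp(C2^k)$ classes. Fix a member of each class, and let $f_k$ denote the one in the class of $f$. By Lemma \ref{stable},
$$\|f-f_k\|_2^2\le C\big(2^{-4k/3}+\sqrt r\big).$$
For $1\le k\le J$, the pairs $(f_k,f_{k-1})$ therefore satisfy (\ref{step}) with $s=C2^{-2k/3}$ and $\log M\le C2^k$. The pairs $(f,f_J)$ satisfy it with $s=Cr^{1/4}$ and $M=N$. There are boundedly many functions $f_0$, each with $\E|V(f_0)|\le Cm^{-1/2}$. Summing,
$$\E U_r\le C\Big(\frac1{\sqrt m}\sum_{k=0}^J2^{-k/6}+\frac{2^J}m+r^{1/4}\sqrt{\frac{\log N}m}+\frac{\log N}m\Big)\le Cr_0^{3/4}r^{1/4}.$$
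Replacing $(x_i,y_i)$ by $(x_i',y_i')$ changes $U_r$ by at most $L(|y_i-y_i'|+2R)/m$. By the Efron--Stein inequality its variance is at most $C/m$, so $\E U_r^2\le Cr_0^{3/2}r^{1/2}$.

If $r/2<\ex(f)\le r$, then $|V(f)|-\frac12\ex(f)\le U_r-r/4\le U_r^2/r$. Taking $r=2^jr_0$, we bound the expectation in the lemma by
$$\E U_{r_0}+\sum_{j\ge1}\frac{\E U_{2^jr_0}^2}{2^jr_0}\le Cr_0\sum_{j\ge0}2^{-j/2}.\qedhere$$
\end{proof}

Next we show that the hypothesis space (\ref{space}) contains a good predictor. The argument adapts the peeling for plug-in classifiers in \cite[Lemma 3.1]{AT} to a continuum of predictions. Only pointwise error bounds in $t$ are used, which avoids logarithmic factors.

\begin{prop}\label{plug}
Suppose that $f^*\in\cF_{R_0}$ minimizes $\cE$ and that the regression method has accuracy $\lambda$. Then some nonrandom $\ell\in\cL_m$ satisfies $\E\,\ex(f_\ell)\le C(\lambda^2+m^{-1/2})$.
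\end{prop}

\begin{proof}
Let $R=R_0$ and $\Delta(x,t)=\Phi_{f^*}(x,t)-\Phi_{f^*}(x,f^*(x))$. Put $B=\int\Delta(x,f_\ell(x))\,d\rho_X$, where $\ell\in\cL_m$ is the approximant of $\ell_{f^*}-\ell_{f^*}(0)$. By (\ref{lin}), $\ex(f_\ell)\le B$.

For $|t|\le R$ let $\xi(x,t)=|L\widehat g_t(x)-\partial_t\Phi_{f^*}(x,t)|$, and let $\xi=0$ for $|t|>R$. The first bound of (\ref{cell2}) gives $\xi\le L|\widehat g_t-\bar g_t|+Cm^{-1/4}$. With this $C$, put $\delta=L\lambda+Cm^{-1/4}$. It suffices to prove $\E B\le C\delta^2$. By the definition of $f_\ell$,
\begin{equation}\label{basic}
\Delta(x,f_\ell(x))\le\Big|\int_{f^*(x)}^{f_\ell(x)}\xi(x,t)\,dt\Big| .
\end{equation}

Suppose first that (\ref{acc2}) holds. By (\ref{basic}),
$$B\le\delta\|f_\ell-f^*\|_1+\int_{-R}^R\int(\xi-\delta)_+\,d\rho_X\,dt .$$
By Lemma \ref{exchange}, the first term is at most $B/2+\delta^2/(2c_R)$. The second has expectation at most $2RL\lambda^2$. So $\E B\le C\delta^2$.

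Suppose now that (\ref{acc1}) holds. For $b>0$ let $r_b(x)$ be the largest value of $|t-f^*(x)|$ over those $t\in[-R,R]$ for which $\Delta(x,t)\le b|t-f^*(x)|$. As $\Delta$ is measurable in $x$ and continuous in $t$, a maximizing $t$ can be chosen measurably. Lemma \ref{exchange}, applied to this choice, gives $c_R\|r_b\|_1^2\le b\|r_b\|_1$. Thus
\begin{equation}\label{rb}
\|r_b\|_1\le b/c_R .
\end{equation}
For almost every $x$ we have $\E\,\xi(x,t)^4\le\delta^4$ for almost every $t$. Fix such an $x$. For $r\in2^{\mathbb Z}$ put $M_r=r^{-1}\int_{|t-f^*(x)|\le2r}\xi(x,t)\,dt$, so that $\E M_r^4\le(4\delta)^4$. Let $b_k=2^k\delta$, and let $k(r)$ be the least $k\ge0$ with $M_r\le b_k$. Then $\Prob\{k(r)=k\}\le C16^{-k}$.

If $r<|f_\ell(x)-f^*(x)|\le2r$ and $k(r)=k$, then (\ref{basic}) gives
$$\Delta(x,f_\ell(x))\le rb_k\le b_k|f_\ell(x)-f^*(x)|,$$
and hence $r<r_{b_k}(x)$. Since $r_{b_k}$ is not random,
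$$\E\,\Delta(x,f_\ell(x))\le C\sum_{k\ge0}16^{-k}b_k\sum_{r\in2^{\mathbb Z},\ r<r_{b_k}(x)}r\le2C\sum_{k\ge0}16^{-k}b_k\,r_{b_k}(x).$$
Integrating and using (\ref{rb}), we get $\E B\le C\delta^2\sum_k4^{-k}$.
\end{proof}

It remains to supply regression methods for the two classes. The second method compares two candidates only where they clearly disagree, an idea used for misspecified regression in \cite{ACK}.

\begin{lemma}\label{methods}
There is a regression method with accuracy $Cm^{-\beta/(2\beta+d)}$ for all $\rho\in\cP_{\rm reg}$, and one with accuracy $Cm^{-\beta/(3\beta+d)}$ for all $\rho\in\cP$.
\end{lemma}

\begin{proof}
We use \cite[Theorem 3.2]{AT}. Suppose the responses are binary, the regression function $\eta$ lies in a $\beta$-H\"older ball on $\RR^d$, and the design density on the cube is bounded above and away from zero. Then a local polynomial estimator $\widehat\eta$ with values in $[0,1]$ satisfies
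$$\Prob\{|\widehat\eta(x)-\eta(x)|\ge s\}\le C\exp\big(-c\,m^{2\beta/(2\beta+d)}s^2\big)$$
for every $s>0$ and almost every $x$. Replace each $g(y_i)$ by an independent Bernoulli variable with mean $(1+g(y_i))/2$. Then $\eta=(1+\bar g)/2$, which extends to $\RR^d$ with comparable H\"older norm. The method $\widehat g=2\widehat\eta-1$ satisfies (\ref{acc1}) with the stated accuracy.

For $\cP$, let $\tau=m^{-\beta/(3\beta+d)}$. The functions with values in $[-1,1]$ and $C^\beta$ norm at most $L$ have a uniform $\tau$-net $\cG$, with values in $[-1,1]$, such that $\log|\cG|\le C\tau^{-d/\beta}=Cm\tau^3$ \cite{KT}. For $u,v\in\cG$ put $s_{uv}=\mathrm{sign}(u-v)\mathbf 1\{|u-v|>8\tau\}$. Let $\widehat g\in\cG$ minimize
$$M(u)=\max_{v\in\cG}P_m\big[s_{uv}(x)(u(x)-g(y))-2\tau|s_{uv}(x)|\big].$$
Let $\Xi_{uv}=P_m[s_{uv}(x)(\bar g(x)-g(y))-\tau|s_{uv}(x)|]$ and $\Xi=\max_{u,v}\Xi_{uv}$. Hoeffding's lemma, given the inputs, shows that $\E\exp(2m\tau\,\Xi_{uv})\le1$. Hence $\E\,\Xi\le\log|\cG|/(m\tau)\le C\tau^2$.

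Take $g_0\in\cG$ within $\tau$ of $\bar g$. Then $M(\widehat g)\le M(g_0)\le\Xi$. Add the term $v=g_0$ of $M(\widehat g)$ to the term $v=\widehat g$ of $M(g_0)$. With $k_{uv}=s_{uv}(u-v)\ge8\tau|s_{uv}|$, this gives $P_mk_{\widehat gg_0}\le4\Xi$. Since $0\le k_{uv}\le2$, we have $\exp(-k_{uv}/2)\le1-k_{uv}/4$, and so $\E\exp\{\frac m4(Pk_{uv}-2P_mk_{uv})\}\le1$. Therefore
$$\E\,Pk_{\widehat gg_0}\le8\,\E\,\Xi+8\log|\cG|/m\le C\tau^2 .$$
As $(|\widehat g-\bar g|-9\tau)_+\le k_{\widehat gg_0}$, condition (\ref{acc2}) holds with $\lambda=C\tau$.
\end{proof}

\section{Proof of Main Results}\label{proofs}

We begin with the structure theorem and the upper bounds.

\begin{proof}[Proof of Theorem \ref{structure}]
Adding a constant to $f$ does not change $\cE(f)$. So Lemma \ref{local} provides a minimizing sequence $(f_j)$ in $\cF_{R_0}$. By a diagonal argument we may assume that, for each $k$, all but finitely many $\ell_{f_j}$ lie in one $2^{-k}$-cell. By Lemma \ref{stable} the sequence converges in $L^2$ to some $f^*\in\cF_{R_0}$. By (\ref{lin}), $\cE(f^*)\le\cE(f_j)+L\|f^*-f_j\|_1$, so $f^*$ is a minimizer. The second claim in (a) is Lemma \ref{local} applied to a minimizer. The third follows from Lemma \ref{stable}, with $R$ large enough and $\epsilon\to0$.

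Inequality (\ref{margin}) is Lemma \ref{exchange} with $\ex(f^*)=0$. Let $A$ be the set in (\ref{tsy}). Take $g(x)$ to be a measurable minimizer of the inner infimum for $x\in A$, and $g=f^*$ elsewhere. Then (\ref{margin}) gives $c_Rr^2\rho_X(A)^2\le\eta\rho_X(A)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{oracle}]
Suppose that $\log N\le m$. The quantity $r_0$ of Lemma \ref{chain} is at most twice the expression in parentheses in (\ref{orbd}), because
$$m^{-1/2}=(h^2)^{1/4}\big((mh)^{-2/3}\big)^{3/4},\qquad\Big(\frac{\log N}m\Big)^{2/3}=(h^2)^{1/3}\Big(\frac{\log N}{mh}\Big)^{2/3}.$$
By (\ref{dec}) and Lemmas \ref{parzen} and \ref{chain}, there is a random variable $\xi\ge0$, with $\E\xi$ at most $C$ times that expression, such that
$$|S(\widehat p_f)-\cE(f)|\le\tfrac12\ex(f)+\xi\qquad\forall f\in\cH .$$
If $\log N>m$, the same follows from the trivial bound $\E\max_f|V(f)|\le C$ in place of Lemma \ref{chain}. Since $f_\bz$ minimizes $S(\widehat p_f)$,
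$$\tfrac12\ex(f_\bz)-\xi\le S(\widehat p_{f_\bz})-\cE^*\le\tfrac32\min_{f\in\cH}\ex(f)+\xi .$$
Both claims follow.
\end{proof}

\begin{proof}[Proof of Theorem \ref{reduction} and of the upper bounds in Theorem \ref{minimax}]
Condition on the first sample and apply Theorem \ref{oracle} with $R=R_0$, $\log N=Cm^{1/4}$ and $h=m^{-1/4}$. The remainder is at most $Cm^{-1/2}$. Theorem \ref{structure} and Proposition \ref{plug} bound the expectation of $\min_\cH\ex$. With (\ref{compare}) this proves Theorem \ref{reduction}. For Theorem \ref{minimax}, use the methods of Lemma \ref{methods} and two samples of size $\lfloor m/2\rfloor$.
\end{proof}

For the lower bounds it suffices to consider large $m$, since minimax risks are nonincreasing in $m$. We use Assouad's lemma \cite[Chapter 2]{Tsybakov} in the following form. Let the models be indexed by $\sigma\in\{-1,1\}^n$, and suppose that changing one sign gives sample laws at divergence at most $1/2$. Let the loss of $f$ be at least $\sum_jA_{j,\sigma_j}(f)$, where $A_{j,\pm1}\ge0$ and $A_{j,1}+A_{j,-1}\ge\delta$. Then every algorithm has maximal expected loss at least $n\delta/4$.

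All constructions start from the density $p_\circ(y)\propto(1+y^2)^{-q}$. It has a finite $q$th moment, and each of its derivatives is bounded by a multiple of $p_\circ$. In particular $p_\circ(\cdot+t)\le\exp(C|t|)\,p_\circ$. So mixtures of bounded translates of $p_\circ$ satisfy (\ref{A}) when $L$ is large.

\begin{lemma}\label{wells}
Let $\ell$ be as in Theorem \ref{slow}. There are $a,\kappa>0$ with the following property. For $|\gamma|\le1$ put
$$\nu_\gamma=\frac{1+\gamma}2p_\circ(\cdot-a)+\frac{1-\gamma}2p_\circ(\cdot+a),\qquad\Psi_\gamma(t)=\int\ell(y-t)\nu_\gamma(y)\,dy .$$
Then $\Psi_\gamma$ attains its minimum $\Psi_\gamma^*$ in $[-a,a]$, and
$$\Psi_0^*<\Psi_0(0),\qquad\Psi_\gamma^*=\Psi_{-\gamma}^*\le\Psi_0^*-\kappa|\gamma| .$$
\end{lemma}

\begin{proof}
The function $\Lambda(t)=\int\ell(y-t)p_\circ(y)\,dy$ is even and $o(|t|)$. It is strictly increasing for $t>0$, since $\Lambda'(t)=\int_0^\infty\ell'(e)[p_\circ(e-t)-p_\circ(e+t)]\,de$. There is $a>0$ with $\Lambda(2a)-\Lambda(0)<2(\Lambda(a)-\Lambda(0))$, as otherwise $\Lambda$ would grow linearly along the powers of two. Now $\Psi_\gamma(t)=\frac{1+\gamma}2\Lambda(t-a)+\frac{1-\gamma}2\Lambda(t+a)$. So the minimum is attained in $[-a,a]$, and $\Psi_0(a)<\Psi_0(0)$. Let $t_0>0$ minimize the even function $\Psi_0$. Evaluating $\Psi_\gamma$ at $\pm t_0$ gives the last claim, with $\kappa=\frac12(\Lambda(t_0+a)-\Lambda(t_0-a))$.
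\end{proof}

Note that $\Psi_\gamma+\Psi_{-\gamma}=2\Psi_0$ and $|\nu_\gamma-\nu_0|\le|\gamma|\nu_0$. The latter gives $\KL(\nu_\gamma,\nu_{-\gamma})\le8\gamma^2$ for $|\gamma|\le1/2$.

Fix a smooth function $v$ with compact support in $(-\frac12,\frac12)^d$, such that $|v|\le1$, $\int v=0$ and $v=1$ near $0$. For $1/b$ an even integer, divide $[0,1]^d$ into cubes of side $b$ with centers $z_j$, and put
$$f_\sigma(x)=b^\beta\sum_j\sigma_j\,v\big((x-z_j)/b\big),\qquad\sigma_j=\pm1 .$$
These functions have uniformly bounded $C^\beta$ norms.

\begin{proof}[Proof of Theorem \ref{slow}]
Let $X$ be uniform and $p(\cdot|x)=\nu_{f_\sigma(x)}$. These models lie in $\cP_{\rm reg}$ for large $L$. On a fixed fraction of the $j$th cube we have $f_\sigma=\sigma_jb^\beta$. There, by Lemma \ref{wells}, the conditional excess risks of any prediction under the two signs add up to at least $2\kappa b^\beta$. Changing one sign gives divergence at most $8mb^{2\beta+d}$. Take $b$ to be a small multiple of $m^{-1/(2\beta+d)}$. Assouad's lemma gives the lower bound $cb^\beta$.
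\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem \ref{minimax}]
By (\ref{compare}) it suffices to bound $\E\,\ex(\widehat f)$ from below. We apply Lemma \ref{wells} to $\ell_\circ=-\phi'(p_\circ)$, which satisfies its assumptions.

\emph{Step 1: the term $m^{-2\beta/(2\beta+d)}$ on $\cP_{\rm reg}$.} Let $X$ be uniform and $p(y|x)=p_\circ(y-f_\sigma(x))$. The derivatives of $t\mapsto\int g(y)p_\circ(y-t)\,dy$ are bounded uniformly over $|g|\le1$, so these models lie in $\cP_{\rm reg}$ for large $L$.

Let $f$ be measurable, $k=f-f_\sigma$, and let $X'$ be an independent copy of $X$. Then $p_f=\E\,\frac12[p_\circ(\cdot+k(X))+p_\circ(\cdot+k(X'))]$. Also $\|p_\circ(\cdot+t)-p_\circ\|_2^2\ge c\min\{1,t^2\}$. Jensen's inequality, (\ref{mid}) and (\ref{Dtwo}) give
$$\ex(f)\ge\cE(f)-S(p_\circ)\ge c\,\E\min\{1,(k(X)-k(X'))^2\}.$$
The last expectation is the square of a pseudometric between $f$ and $f_\sigma$. For $f=f_{\sigma'}$ and small $b$ it equals $2\|f_{\sigma'}-f_\sigma\|_2^2$. The Varshamov--Gilbert bound gives $\exp(cb^{-d})$ sign vectors at squared distances at least $cb^{2\beta}$. The sample laws are at divergence at most $Cmb^{2\beta}$, because $(\log p_\circ)''$ is bounded. With $b$ a small multiple of $m^{-1/(2\beta+d)}$, Fano's method \cite[Theorem 2.5]{Tsybakov} gives the lower bound $cb^{2\beta}$.

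\emph{Step 2: the term $m^{-1/2}$ on $\cP_{\rm reg}\subset\cP$.} Let $\rho_0$ have uniform design and conditional densities $(1-\omega(x))p_\circ+\omega(x)\nu_0$, where $\omega:\cX\to[0,1]$ is smooth and equals $1$ on a ball. These densities are even and positive. As $\int\omega\to0$, the ratio of the density of $Y$ to $p_\circ$ tends uniformly to $1$. So the loss defined by the zero predictor tends uniformly to $\ell_\circ$. Fix $\omega$ with small integral. Since $\Psi_0^*<\Psi_0(0)$, identity (\ref{lin}) shows that changing the prediction on the ball from $0$ to a minimizer of $\Psi_0$ lowers the entropy. Hence constants are not minimizers for $\rho_0$.

By Theorem \ref{structure}, $\rho_0$ has a bounded minimizer $f^*$. If $y\mapsto\ell_{f^*}(y-f^*(x))$ were even for almost every $x$, then $p_{f^*}$ would be symmetric about $-f^*(x)$ for almost every $x$. A density has at most one center of symmetry, so $f^*$ would be constant. Therefore there is a smooth, compactly supported $\zeta(x,y)$, odd in $y$ and bounded by $1$, with
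$$\int\ell_{f^*}(y-f^*(x))\,\zeta(x,y)\,d\rho_0=-\kappa_1<0 .$$
Put $d\rho_\theta=(1+\theta\zeta)\,d\rho_0$. For large $L$ and all small $|\theta|$ these laws belong to $\cP_{\rm reg}$. We indicate the model by a subscript and take $\theta>0$. By (\ref{tan}),
$$\cE_\theta^*\le\cE_\theta(f^*)\le\cE_0^*-\kappa_1\theta .$$
Reflection of $y$ maps $\rho_\theta$ to $\rho_{-\theta}$, so $\cE_{-\theta}^*=\cE_\theta^*$. For any $f$, its error density under $\rho_0$ is the average of those under $\rho_{\pm\theta}$, and their ratios to it lie in $[1-\theta,1+\theta]$. By (\ref{mid}) and (\ref{Dtwo}), $\cE_\theta(f)+\cE_{-\theta}(f)\ge2\cE_0^*-4L\theta^2$. Thus
$$\ex_\theta(f)+\ex_{-\theta}(f)\ge2\kappa_1\theta-4L\theta^2 .$$
The two sample laws are at divergence at most $8m\theta^2$. Take $\theta=1/(4\sqrt m)$ and apply Assouad's lemma with $n=1$.

\emph{Step 3: the term $m^{-2\beta/(3\beta+d)}$ on $\cP$.} Let $1\le n\le m$ and $0<w,\gamma\le1/2$. Let $\rho_X$ give mass $1-w$ to a point $z_0$ and mass $w/n$ to each of the points $z_1,\dots,z_n$. Put $p(\cdot|z_0)=p_\circ$ and $p(\cdot|z_j)=\nu_{\sigma_j\gamma}$. For $|s|\le1$ define
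$$G_s(t)=S\big((1-w)p_\circ+w\nu_s(\cdot+t)\big),\qquad G_s^*=\inf_tG_s(t)=G_{-s}^* .$$
This is the entropy criterion of a model with two inputs. By Theorem \ref{structure} its minimum is attained at some $|t|\le2R_0$, and for such $t$ we have $\nu_s(\cdot+t)\le Cp_\circ$. Apply (\ref{tan}) and (\ref{Dtwo}) with $p_\circ$ as the second density. With $A=S(p_\circ)-w\int\ell_\circ p_\circ$, this gives
\begin{equation}\label{G}
A+w\Psi_s^*-Cw^2\le G_s^*\le A+w\Psi_s^* .
\end{equation}
Let $t_\gamma$ minimize $\Psi_\gamma$, and define $g_\sigma(z_j)=\sigma_jt_\gamma$ for $j\ge1$ and $g_\sigma=0$ elsewhere. By (\ref{tan}),
$$\cE_\sigma^*\le\cE_\sigma(g_\sigma)\le A+w\Psi_\gamma^*\le G_\gamma^*+Cw^2 .$$
For any $f$, concavity gives $\cE_\sigma(f)\ge\frac1n\sum_jG_{\sigma_j\gamma}(t_j)$, where $t_j=f(z_j)-f(z_0)$. Hence
\begin{equation}\label{cube}
\ex_\sigma(g_\sigma)\le Cw^2,\qquad\ex_\sigma(f)+Cw^2\ge\frac1n\sum_{j=1}^n\big(G_{\sigma_j\gamma}(t_j)-G_\gamma^*\big).
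\end{equation}
By (\ref{mid}), (\ref{Dtwo}) and $|\nu_{\pm\gamma}-\nu_0|\le\gamma\nu_0$, we have $G_\gamma(t)+G_{-\gamma}(t)\ge2G_0(t)-4Lw\gamma^2$ for every real $t$. With (\ref{G}) and Lemma \ref{wells},
$$G_\gamma(t)+G_{-\gamma}(t)-2G_\gamma^*\ge2\kappa w\gamma-2Cw^2-4Lw\gamma^2 .$$
Take $\gamma=c_0(n/m)^{1/3}$ and $w=c_0\gamma$, with a small constant $c_0$. The right side is then at least $\kappa w\gamma$. Changing one sign gives divergence at most $8mw\gamma^2/n\le1/2$. Assouad's lemma and (\ref{cube}) yield
\begin{equation}\label{last}
\max_\sigma\E\,\ex_\sigma(\widehat f)\ge\frac{\kappa w\gamma}4-Cw^2\ge\frac{\kappa w\gamma}8=c\Big(\frac nm\Big)^{2/3}.
\end{equation}
Finally, take $b\asymp m^{-1/(3\beta+d)}$. Let $z_1,\dots,z_n$ be the centers of the $n=(2b)^{-d}$ cubes in $[0,\frac12]^d$, and let $z_0=(1,\dots,1)$. Then $(n/m)^{1/3}\asymp b^\beta$, and $\gamma\le b^\beta$ for small $c_0$. Let $\omega:\cX\to[0,1]$ be a fixed smooth function with $\omega=1$ on $[0,\frac12]^d$ and $\omega(z_0)=0$. The formula
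$$p(\cdot|x)=(1-\omega(x))\,p_\circ+\omega(x)\,\nu_{\gamma b^{-\beta}f_\sigma(x)}$$
extends the conditional densities to the whole cube, and shows that the models lie in $\cP$ for large $L$. The bound (\ref{last}) is of order $m^{-2\beta/(3\beta+d)}$.
\end{proof}

\begin{remark}\label{sharp}
In Step 3 take $\cH=\{g_\sigma\}$ and $N=2^n$. For small $c_0$, (\ref{cube}) shows that $3\min_\cH\ex$ is at most half of the bound (\ref{last}). In Step 2 let $\cH$ consist of one minimizer for $\rho_\theta$ and one for $\rho_{-\theta}$. It follows that, for large $L$ and $R$, no algorithm improves the order of either term of the remainder $(\log N/m)^{2/3}+m^{-1/2}$ obtained from Theorem \ref{oracle}.
\end{remark}

\section{Conclusion and Discussion}

We have found the minimax rate for the quantity that the MEE principle sets out to minimize. The rate is attained with a vanishing scaling parameter, for Shannon's entropy as well as for R\'enyi's entropies of order up to two. For the excess entropy, this answers the questions of \cite{HFWZ} about small $h$ and about orders in $[1,2)$.

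The two terms of the rate have different origins. Near ties between predictions at individual inputs cause the slow rate of Theorem \ref{slow}, and the exchange inequality makes them rare for the entropy. Ties between whole error densities remain possible, and they cost $m^{-1/2}$. Step 2 above derives this cost from the obstacle pointed out in \cite{HFWZ}. In a conditionally symmetric model where the regression function is not optimal, a minimizer and its reflection compete, and a small perturbation decides between them.

Some limitations should be stated. The hypothesis space (\ref{space}) uses $q$ and $L$ and has up to $\exp(Cm^{1/4})$ elements, so our algorithm does not run in polynomial time. For Shannon's entropy, assumption (\ref{A}) excludes tails lighter than exponential. We have also not treated orders outside $[1,2]$, or conditional densities that are rougher than Lipschitz in $y$. In the last case the error densities form a larger class, and the floor $m^{-1/2}$ may change.

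\begin{table}[ht]
\caption{Notation}
\centering
\begin{tabular}{|l|l|}
\hline
notation & meaning\\ \hline
$p_f$, $\widehat p_f$, $\bar p_f$ & error density, its Parzen estimate, the mean of that estimate\\ \hline
$H_\alpha$, $H_\alpha^*$ & error entropy and its infimum over measurable predictors\\ \hline
$\phi$, $S$, $D$ & convex integrand, entropy functional, Bregman divergence\\ \hline
$\cE(f)$, $\cE^*$, $\ex(f)$ & $S(p_f)$, its infimum, and their difference\\ \hline
$\ell_f$, $\Phi_f$, $\cR_f$ & loss $-\phi'(p_f)$, its conditional risk, its risk\\ \hline
$\cF_R$, $\cL$ & predictors bounded by $R$; $L$-Lipschitz losses vanishing at $0$\\ \hline
$\cP$, $\cP_{\rm reg}$ & H\"older classes with arbitrary and with regular design\\ \hline
\end{tabular}
\end{table}

\end{document}
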